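# The average-case complexity of active set identification in Gaussian nonnegative least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Newton steps are needed to find the active set of a nonnegative least squares problem with an $m\times n$ Gaussian matrix and a right-hand side independent of it. Let $n\le m=O(n)$. With probability tending to one, the primal-dual active set method, started at the origin and run without safeguards, reaches the exact solution after $\log_{3/2}\ln n+O(\ln\ln\ln n)$ iterations. If $m/n$ stays above a constant larger than one, this count is optimal up to the error term. The lower bound holds for all randomized methods that access the Hessian through products and through reduced or diagonally shifted Newton systems, each right-hand side being counted separately.

**Keywords:** active set, bound constraints, block principal pivoting, Newton method, average-case complexity

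**MSC 2020:** 90C20, 90C33, 90C60

## 1. Introduction

This paper counts the iterations needed to identify the active set of the bound constrained problem

$$\min_{x\ge 0}\ \tfrac12\|Ax-y\|^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is random and $m\ge n$.

A method that exchanges one constraint at a time needs as many iterations as there are errors in its first working set. Sun, He, Wang and Zhou [18] take this observation as the reason for exchanging many constraints at once, and they use the identification function of Facchinei, Fischer and Kanzow [10] for that purpose. Such functions are accurate near a solution. They do not say how long it takes to get there, or how much a block exchange can save.

The simplest block method exchanges every index that violates the optimality conditions. It is known as block principal pivoting [13], [14] and as the primal-dual active set method [12], [15]. Experiments consistently show termination after a few iterations, almost independently of $n$; see [15] and the recent report [16]. Global convergence proofs need special matrices, such as $M$-matrices [12], or safeguards [13], and the plain method can cycle on strictly convex problems [8]. Average-case analysis has explained the behavior of single pivots in linear programming [1], [17]. We know of no corresponding result for block exchanges.

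The closest results come from high-dimensional statistics. Chandrasekher, Pananjady and Thrampoulidis [7] found convergence of order $3/2$ for alternating minimization in phase retrieval, with fresh data at every iteration. Celentano, Cheng, Pananjady and Verchand [6] developed a state evolution for methods that solve subproblems on a fixed Gaussian matrix. Lower bounds for random least squares problems are known for matrix-vector products [4]. Here the data are reused, the iterates must be followed through a growing number of discontinuous steps until exact termination, and the lower bound must allow exact linear solves.

We prove two results for Gaussian $A$, with $y$ independent of $A$ and $n\le m=O(n)$. First, with probability tending to one, the plain block method started at $x=0$ terminates after

$$\log_{3/2}\ln n+O(\ln\ln\ln n)$$

iterations (Theorem 5.2). Single exchanges need about $n/2$ iterations on the same problems. Square matrices are included. Second, if $m/n$ stays above a constant larger than one, no method based on Newton systems, in the sense of Section 3.2, improves the leading term (Theorem 6.4). Thus line searches, identification functions, smoothing and interior point scalings cannot save a constant factor on this ensemble.

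Several tools are borrowed. The sign symmetry goes back to Wendel [20] and underlies [1]. The Gaussian conditioning and the auxiliary iteration in Section 4 come from the theory of approximate message passing [2], [3]. The integration by parts in Section 6 is modeled on the van Trees inequality [11].

Section 2 describes the model, and Section 3 describes the methods. The global and local phases are analyzed in Sections 4 and 5. Section 6 proves the lower bound.

We use the following notation. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|u\|_n=\|u\|/\sqrt n$. Index sets as subscripts select subvectors and submatrices, and $\triangle$ is the symmetric difference. Positive constants $c,C$ depend only on the bounds for $n/m$. The letter $\ell$ stands for a fixed power of $\ln n$. All three may change from line to line. The dimension $n$ is large, and "w.h.p." means with probability tending to one. Standard facts on Gaussian matrices, nets and VC classes are taken from [9], [19].

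## 2. Problem formulation and preliminaries

**Assumption 1.** The entries of $A$ are independent $N(0,1/m)$ variables, $y\ne0$ is deterministic, and $\alpha:=n/m$ lies in $[\alpha_0,1]$ for a fixed $\alpha_0>0$.

A random $y$ independent of $A$ is covered by conditioning. We scale $y$ so that $\|y\|^2=m$, and put $Q=A^\top A$, $b=A^\top y$ and $\gamma=1-\alpha/2$.

For a set $F$ of free variables, let $x(F)$ minimize $\|Ax-y\|$ subject to $x_i=0$ for $i\notin F$. Define

$$r(F)=y-Ax(F),\qquad s(F)=A^\top r(F),\qquad z(F)=x(F)+s(F)/\gamma .$$

Thus $z=x$ on $F$ and $z=s/\gamma$ outside $F$. Almost surely no component of any $z(F)$ vanishes, and (1.1) has a unique solution $\bar x$. By the KKT conditions, its support $\bar F$ is the only set satisfying

$$F=\{i: z_i(F)>0\}. \tag{2.1}$$

We write $\bar r,\bar s,\bar z$ for the vectors belonging to $\bar F$. With $F=\bar F$ and $G$ its complement, let

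$$M=\begin{pmatrix}\gamma Q_{FF}^{-1}&Q_{FF}^{-1}Q_{FG}\\ -Q_{GF}Q_{FF}^{-1}&(Q_{GG}-Q_{GF}Q_{FF}^{-1}Q_{FG})/\gamma\end{pmatrix}.$$

**Lemma 2.1.** *If a property $\mathcal E(A,F)$ is unaffected by sign changes of the columns of $A$, then $\mathbb P(\mathcal E(A,\bar F))=2^{-n}\sum_F\mathbb P(\mathcal E(A,F))$.*

*Proof.* Changing the sign of column $i$ changes only the sign of $z_i(F)$. For each $F$, exactly one of the $2^n$ equally likely sign choices therefore gives (2.1). □

**Lemma 2.2.** *With probability $1-O(1/n)$ the following statements hold.*

*(a) $\|A\|\le3$, and $\|Au\|\ge c\|u\|$ whenever $u$ has at most $0.6n$ nonzero components.*

*(b) $\big||\bar F|-n/2\big|\le n^{0.6}$, $\|\bar x\|_n\ge c$, $\sum_i\bar z_i^4\le Cn$ and $\min_i|\bar z_i|\ge n^{-2}$.*

*(c) For $n^{-1/2}\le\rho\le1$, at most $C\rho n$ indices have $|\bar z_i|\le\rho$, and at least $c\rho n$ have $\rho/2\le|\bar z_i|\le\rho$.*

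*(d) $\|M-I\|\le C$, and $\|(M-I)_{SS}\|\le C(|S|/n)^{0.45}+Cn^{-0.4}$ for all index sets $S$.*

*Proof.* The bound on $\|A\|$ is standard. A fixed unit vector satisfies $\mathbb P(\|Au\|\le\epsilon)\le(\sqrt e\,\epsilon)^m$. The unit vectors with at most $0.6n$ nonzero components have an $(\epsilon/6)$-net of size $2^n(18/\epsilon)^{0.6n}$. A union bound with a small constant $\epsilon$ gives (a).

By Lemma 2.1, $\bar F$ is uniformly distributed, and it suffices to prove the other statements for a fixed $F$ of size $k=n/2+O(n^{0.6})$. The law of $(x_F,s_G)$ is invariant under separate rotations of the two blocks. The range of $A_F$ is a uniformly distributed subspace, so $\|A_Fx_F\|^2$ and $\|r\|^2$ are of order $n$, except with exponentially small probability. Given $A_F$, the vector $s_G$ is $N(0,\|r\|^2I/m)$.

Together with (a), this shows that each block of $z(F)$ is a standard Gaussian vector times a scalar in $[c,C]$, outside an exponentially unlikely event. Statement (b) follows from Chebyshev's inequality and a union bound. Statement (c) follows from Chernoff's inequality on a geometric grid of intervals.

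The first part of (d) follows from (a). For fixed unit vectors $u\in\mathbb R^F$ and $v\in\mathbb R^G$,

$$u^\top Q_{FF}^{-1}u\sim m/\chi^2_{m-k+1},\qquad \gamma\, v^\top M_{GG}v\sim\chi^2_{m-k}/m .$$

Given $A_F$, the variable $u^\top M_{FG}v$ is $N(0,u^\top Q_{FF}^{-1}u/m)$. For $\epsilon\le1$, each of these three forms of $M-I$ therefore exceeds $\epsilon+Cn^{-0.4}$ in modulus with probability at most $Ce^{-cn\epsilon^2}$.

Take a union bound over the sets of size $j$ and over $1/4$-nets on them, with $\epsilon=C\sqrt{(j/n)\ln(en/j)}\le C(j/n)^{0.45}$. When this value exceeds one, use $\|M-I\|\le C$. This proves (d). □

We measure an index set by $e(S)=\|\bar z_S\|_n$. Statement (c), with $\rho$ a small multiple of $|S|/n$, and the fourth moment bound in (b) give

$$|S|/n\le C\big(e(S)^{2/3}+n^{-1/2}\big),\qquad e(S)\le C(|S|/n)^{1/4}. \tag{2.2}$$

## 3. Framework of the algorithms

### 3.1. The block exchange method

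**Algorithm 3.1**

*Step 0.* Set $F_0=\emptyset$ and $k=0$.

*Step 1.* Solve the reduced Newton system for $x^k=x(F_k)$, and form $r^k$, $s^k$ and $z^k$.

*Step 2.* Set $F_{k+1}=\{i:z_i^k>0\}$. If $F_{k+1}=F_k$, stop. Otherwise increase $k$ by one and return to Step 1.

The factor $\gamma$ does not affect the working sets. We continue the sequence as a constant after termination. Let $T$ be the first $k$ with $F_k=\bar F$. Throughout, $K$ is the largest integer with

$$(3/2)^K\le\frac{\ln n}{(\ln\ln n)^3},$$

so that $K=\log_{3/2}\ln n-O(\ln\ln\ln n)$.

The next lemma allows us to reproduce the working sets exactly from approximate solves.

**Lemma 3.2.** *W.h.p., $\min_i|z^k_i|\ge n^{-2k-3}$ for every $k\le K$ with $|F_k|\le0.55n$.*

*Proof.* By rotation invariance we may take $y\sim N(0,I_m)$, at the cost of a scale factor close to one. Condition on $A$. Then $z_i(F)=a_{iF}^\top y$ for fixed vectors $a_{iF}$. By Lemma 2.2(a), $\|a_{iF}\|\ge c$ when $|F|\le0.55n$. Let $\hat a_{iF}$ be the corresponding unit vectors, and put $\delta_k=n^{-2k-2}$.

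Fix $k\ge1$, an index $i$, and the polyhedral cell of all $y$ that produce given sets $F_1,\dots,F_k$. Consider the points of this cell with

$$|\hat a_{jF_l}^\top y|\ge\delta_l\quad\text{for all }j\text{ and }l<k,\qquad |\hat a_{iF_k}^\top y|<\delta_k .$$

The translates of this set by $2q\delta_k\hat a_{iF_k}$, for integers $0\le q\le n^2/4$, are disjoint and stay in the cell. Each has at least half the Gaussian measure of the original set. That set thus carries a fraction $O(n^{-2})$ of the measure of the cell. Sum over cells, indices and $k\le K$. The case $k=0$ is immediate. □

### 3.2. Methods based on Newton systems

A *Newton call* takes a diagonal matrix $\Lambda$ with entries $\lambda_i\in[0,1]$ and a vector $v$. It returns $w$ and $Qw$, where

$$Bw=v,\qquad B=I-\Lambda+\Lambda Q. \tag{3.1}$$

The choice $\Lambda=0$ gives a product with $Q$. Entries in $\{0,1\}$ give any reduced Newton system. The choice $\Lambda=(I+D)^{-1}$ gives a system with matrix $Q+D$, for any diagonal $D\ge0$, as in interior point and splitting methods.

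A *method based on Newton systems* receives $b$, makes adaptive calls, and outputs an index set. It may randomize and may perform arbitrary measurable computations between calls. Algorithm 3.1 makes one call per iteration.

If the spectrum of $Q$ lies in $[c,C]$, then $\|B^{-1}\|\le C$. Indeed, $v_i$ is a convex combination of $w_i$ and $(Qw)_i$. Hence $w_i(Qw)_i\le|v_i|(|w_i|+|(Qw)_i|)$, and summation gives $\|w\|\le C\|v\|$.

## 4. Global convergence analysis

We show that the first $K$ vectors $z^k$ are uniformly close to linear combinations of Gaussian vectors. Put $L=\lceil\ln^3n\rceil$.

Consider a procedure that adaptively forms at most $L$ products $Au$ and at most $L$ products $A^\top v$. Let $U\in\mathbb R^{n\times L}$ and $V\in\mathbb R^{m\times L}$ contain the Gram–Schmidt vectors of the $u$'s and the $v$'s, completed by additional products at the end. The following is Bolthausen's conditioning argument [3].

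**Lemma 4.1.** *There are matrices $\Phi\in\mathbb R^{m\times L}$ and $\Psi\in\mathbb R^{n\times L}$ with independent $N(0,1)$ entries such that the maps*

$$g(u)=\Phi U^\top u/\sqrt m,\qquad h(v)=\Psi V^\top v/\sqrt m$$

*have the following properties.*

*(i) The procedure may use $g(u)$ once it has formed $Au$, and $h(v)$ once it has formed $A^\top v$.*

*(ii) Each product $A^\top v$ lies in the span of the columns of $\Psi$ and the earlier $u$'s.*

*(iii) W.h.p., for all $u$ in the range of $U$ and all $v$ in the range of $V$,*

$$\begin{aligned}\|Au-g(u)-V\Psi^\top u/\sqrt m\|&\le\ell n^{-1/2}\|u\|,\\ \|A^\top v-h(v)-U\Phi^\top v/\sqrt m\|&\le\ell n^{-1/2}\|v\|.\end{aligned}$$

*Proof.* Let $p_j$ and $q_j$ be the columns of $U$ and $V$. Given the past, the compression of $A$ to the orthogonal complements of the vectors already used is a fresh Gaussian matrix. Let $\Pi$ project onto the $q_l$ that precede $p_j$. We can write

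$$\sqrt m\,(I-\Pi)Ap_j=(I-\Pi)\phi_j,$$

where $\phi_j$ is standard Gaussian and independent of the past. Its component $\Pi\phi_j$ is drawn independently of everything else, so $\phi_j$ may be revealed. Define $\psi_j$ symmetrically. These columns give (i) and (ii).

If $q_l$ precedes $p_j$, then $\sqrt m\,q_l^\top Ap_j=\psi_l^\top p_j$. Therefore

$$\sqrt m\,Ap_j=\phi_j+V\Psi^\top p_j-\sum_{q_l\text{ before }p_j}(q_l^\top\phi_j)q_l-\sum_{q_l\text{ after }p_j}(\psi_l^\top p_j)q_l .$$

The coefficients in both sums are standard normal, hence w.h.p. all are bounded by $\ln n$. This and the symmetric identity give (iii). □

Let $\psi^1,\dots,\psi^n$ be the rows of $\Psi$, and let $\psi\sim N(0,I_L)$. W.h.p. we have $\max_i\|\psi^i\|\le\ell$ and

$$\big\|[y,\Phi]^\top[y,\Phi]/m-I\big\|\le\ell n^{-1/2}, \tag{4.1}$$

$$\Big|\frac1n\sum_i w(\psi^i)1\{\psi^i\in\mathcal C\}-\mathbb E\,w(\psi)1\{\psi\in\mathcal C\}\Big|\le\ell n^{-1/2}. \tag{4.2}$$

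The bound (4.2) holds simultaneously for all intersections $\mathcal C$ of at most $L$ half-spaces, for $w=1$, and for all $w(\psi)=(a^\top\psi)(a'^\top\psi)$ with unit vectors $a,a'$. It follows from the VC inequality, applied to the $L^2$ coordinate products truncated at $\ln^2n$. The class of sets has VC dimension at most $\ell$.

For centered jointly Gaussian variables $Z_0,Z_1,\dots$, let $\tau_k$ be the $L^2$ distance of $Z_k$ from the span of its predecessors. For $k\ge1$ put $X_k=Z_k1\{Z_{k-1}>0\}$.

**Lemma 4.2.** *If all variances lie in $[c,C]$, then the $L^2$ distance of $X_k$ from the span of $X_1,\dots,X_{k-1}$ is at least $c\tau_{k-1}^{3/2}$.*

*Proof.* Let $\tau=\tau_{k-1}>0$. Write $Z_{k-1}=\mu+\tau N$ and $Z_k=\nu+aN$. Here $\mu$ lies in the span of $Z_0,\dots,Z_{k-2}$, and $N$ is standard normal and independent of $(Z_0,\dots,Z_{k-2},\nu)$.

Given the latter variables, $X_1,\dots,X_{k-1}$ are affine in $N$, while $X_k=(\nu+aN)1\{N>-\mu/\tau\}$. If $|\mu|\le\tau$, compactness shows that the squared distance of this function from the affine functions is at least $c(a^2+\nu^2)$.

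Decompose $\nu$ into a multiple of $\mu$ and a part independent of $\mu$. Since $\mu$ has bounded variance, this gives

$$\mathbb E\big[(a^2+\nu^2)1\{|\mu|\le\tau\}\big]\ge c\tau^3(a^2+\mathbb E\nu^2)\ge c\tau^3 .\qquad\square$$

Put $\xi=\exp\big(\ln n/(\ln\ln n)^{3/2}\big)$ and $\varepsilon_k=\xi^kn^{-1/2}$. Then $\varepsilon_K=n^{-1/2+o(1)}$.

**Lemma 4.3.** *There is a procedure as above that produces vectors $v_0,\dots,v_K$ with the following properties w.h.p. For $k\le K$,*

$$\|r^k/\gamma-v_k\|_n\le\varepsilon_k,\qquad\|z^k-h(v_k)\|_\infty\le\varepsilon_k. \tag{4.3}$$

*The Gaussian variables $Z_k=\psi^\top V^\top v_k/\sqrt m$, with $V^\top v_k$ regarded as fixed, have variances in $[c,C]$ and satisfy $\tau_k\ge\exp(-C(3/2)^k)$.*

*Proof.* The procedure starts with $v_0=y/\gamma$ and computes $z^0=A^\top v_0=h(v_0)$. At stage $k\ge1$, let $D_k$ be the coordinate projection onto the set where the last computed $z$ is positive. The procedure performs $\lceil\ln^2n\rceil$ steps of each of the iterations

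$$v\leftarrow y-g(D_kh(v)),\qquad x\leftarrow x+\tfrac19D_kA^\top(y-Ax),$$

starting from $v=y$ and $x=0$. The first iteration yields $v_k$ and $u_k=D_kh(v_k)$. The second yields $\tilde z^k=x+A^\top(y-Ax)/\gamma$. Fewer than $L$ products of each kind are needed in total.

Assume the events of Lemmas 2.2, 3.2 and 4.1, together with (4.1) and (4.2). The rest of the proof is a deterministic induction on $k$. Its hypothesis also includes that $D_k$ projects onto $F_k$, and that $\tau_l\ge c_1\tau_{l-1}^{3/2}$ for $1\le l<k$, with a fixed $c_1$. The last recursion implies $\tau_l\ge\exp(-C(3/2)^l)$. Write $\varepsilon=\varepsilon_{k-1}$.

*Step 1: approximation in the mean square.* By (4.2) and (4.3), $F_k$ differs from $\{i:h(v_{k-1})_i>0\}$ in at most $\ell\varepsilon n$ indices. Since $\mathbb E\,\psi\psi^\top1\{a^\top\psi>0\}=I/2$ for $a\ne0$, we obtain

$$\big||F_k|/n-\tfrac12\big|\le\ell\varepsilon,\qquad\|\Psi^\top D_k\Psi/n-I/2\|\le\ell\varepsilon. \tag{4.4}$$

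By Lemma 2.2(a), the second iteration gives $\|\tilde z^k-z^k\|\le\exp(-c\ln^2n)$. Lemma 3.2 then shows that $D_{k+1}$ projects onto $F_{k+1}$.

By (4.1) and (4.4), the first iteration is a contraction with factor $\sqrt{\alpha/2}+o(1)\le3/4$. Hence $\|v_k-y+g(u_k)\|\le1/n$. It also follows, using (4.1), that $c\le\|v_k\|^2/m\le C$.

Lemma 4.1(iii), (4.1) and (4.4) now give, in the norm $\|\cdot\|_n$,

$$\begin{aligned}Au_k&=g(u_k)+\tfrac\alpha2v_k+O(\ell\varepsilon),\\ A^\top v_k&=h(v_k)-u_k+O(\ell\varepsilon).\end{aligned}$$

The first line says that $y-Au_k=\gamma v_k+O(\ell\varepsilon)$. In the second line, $h(v_k)-u_k$ vanishes on $F_k$. Thus $u_k$, which is supported on $F_k$, solves the reduced normal equations up to $O(\ell\varepsilon)$. By Lemma 2.2(a),

$$\|x^k-u_k\|_n+\|r^k/\gamma-v_k\|_n+\|z^k-h(v_k)\|_n\le\ell\varepsilon. \tag{4.5}$$

*Step 2: approximation in the maximum norm.* The sets $F_1,\dots,F_k$ divide the indices into $2^k$ classes. Let $\mathcal S$ be the space of vectors that agree on each class with some vector $\Psi a$, where $a$ may depend on the class. This space is invariant under $D_1,\dots,D_k$. By Lemma 4.1(ii), it contains every vector of $\mathbb R^n$ computed so far, and in particular $\tilde z^k-h(v_k)$.

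The covariance matrix of $Z_0,\dots,Z_{k-1}$ has determinant $\prod_{l<k}\tau_l^2$ and trace at most $Ck$. Its least eigenvalue is therefore at least $\lambda=\exp(-C(3/2)^k)$. Integrating the density over a cube of side $\sqrt\lambda$ at the origin shows that every orthant has probability at least

$$\omega=\exp\big(-CK(3/2)^K\big)=\xi^{-o(1)}.$$

By (4.2) and (4.3), every class has at least $\omega n/2$ elements.

For any $a\ne0$, (4.2) also shows that at most $\omega n/4$ indices have $|a^\top\psi^i|\le\omega\|a\|/8$. If $w\in\mathcal S$ equals $\Psi a$ on a class, then $\|w\|_n\ge c\omega^{3/2}\|a\|$, while $|w_i|\le\ell\|a\|$ on that class. Hence

$$\|w\|_\infty\le\ell\omega^{-3/2}\|w\|_n\qquad(w\in\mathcal S).$$

Since $\ell\omega^{-3/2}=o(\xi)$, (4.5) implies (4.3) at index $k$.

*Step 3: the lower bound on $\tau_k$.* Let $\Sigma$ be the covariance matrix of $Z_0,\dots,Z_k$, so that $\Sigma_{jl}=v_j^\top v_l/m$. Let $\Gamma$ be the Gram matrix of

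$$(1/\gamma,0),\ (1,\sqrt\alpha X_1),\ \dots,\ (1,\sqrt\alpha X_k)$$

in $\mathbb R\times L^2$. The relations $v_l=y-g(u_l)+O(1/n)$, together with (4.1) and (4.2), give $\|\Sigma-\Gamma\|\le\ell\varepsilon$.

By Lemma 4.2, the successive Gram–Schmidt distances for $\Gamma$ are at least $c\tau_{l-1}^{3/2}$, for $1\le l\le k$. The determinant and trace bounds show that the least eigenvalue of $\Gamma$ is at least $\exp(-C(3/2)^k)=n^{-o(1)}$. Consequently $\Sigma\succeq\Gamma/2$. This yields $\tau_k\ge c_1\tau_{k-1}^{3/2}$, with $c_1$ independent of $k$. □

**Theorem 4.4.** *Under Assumption 1, w.h.p.,*

$$n\exp\big(-C(3/2)^k\big)\le|F_k\triangle F_{k+1}|\le n\exp\big(-c(3/2)^k\big)\qquad(1\le k\le K),$$

*and $e(F_K\triangle\bar F)\le\exp(-c(3/2)^K)$.*

*Proof.* Write $\delta$ for errors of size at most $n^{-1/2+o(1)}$, uniformly in $k\le K$. Let $\Sigma$ be the covariance matrix of the $Z_k$. Let $\theta_k$ be the angle between $Z_{k-1}$ and $Z_k$, and put $d_k=2\sin(\theta_k/2)$.

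Since $r^k\perp Ax^k$, we have the exact identity $(r^k)^\top r^l=\|r^k\|^2-(s^k)^\top x^l$. By Lemma 4.3 it becomes

$$\Sigma_{kl}=\Sigma_{kk}-\frac\alpha\gamma\cdot\frac1n\sum_{i\in F_l\setminus F_k}z^k_iz^l_i+\delta. \tag{4.6}$$

By (4.2) and (4.3), the average may be replaced by the corresponding Gaussian expectation.

The pairs $(k,l)=(0,1)$ and $(1,0)$ give $\Sigma_{01}=\gamma\Sigma_{00}+\delta$ and $\Sigma_{01}=\Sigma_{11}+\delta$. Thus $\cos\theta_1=\sqrt\gamma+\delta$. Since $\gamma\ge1/2$, we get $d_1\le0.8$.

For $1\le k<K$, apply (4.6) to $(k,k+1)$ and to $(k+1,k)$. The two expectations coincide by the symmetry $Z\mapsto-Z$. Hence $\Sigma_{kk}=\Sigma_{k+1,k+1}+\delta$. For the standardized variables $\hat Z_k$ we obtain

$$\frac{d_{k+1}^2}2=\frac\alpha{2\gamma}\,\mathbb E\big[\hat Z_k\hat Z_{k+1}1\{Z_{k-1}Z_k<0\}\big]+\delta. \tag{4.7}$$

Write $\hat Z_{k-1}=\hat Z_k\cos\theta_k+N\sin\theta_k$, with $N$ standard normal and independent of $Z_k$. Then

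$$\hat Z_{k+1}=\hat Z_k\cos\theta_{k+1}+\beta N+N',$$

where $|\beta|\le d_{k+1}$ and $N'$ is independent of $(Z_k,N)$. Integration in polar coordinates over the double wedge $\{Z_{k-1}Z_k<0\}$ gives

$$\mathbb E[\hat Z_k^2;\text{wedge}]=\frac2\pi\int_0^{\theta_k}\sin^2t\,dt\le\frac{2d_k^3}{3\pi},\qquad \big|\mathbb E[\hat Z_kN;\text{wedge}]\big|=\frac{\sin^2\theta_k}\pi\le\frac{d_k^2}\pi .$$

Because $\alpha\le2\gamma$, (4.7) implies

$$d_{k+1}^2\le\frac2\pi\Big(\frac23d_k^3+d_{k+1}d_k^2\Big)+\delta .$$

For $d_k\le0.8$, solving this quadratic inequality yields $d_{k+1}\le0.996\,d_k^{3/2}+n^{-1/4+o(1)}$. Since $0.8^{(3/2)^K}=n^{-o(1)}$, induction gives $d_k\le0.8^{(3/2)^{k-1}}$. In the other direction, $\theta_k\ge c\tau_k$. The first assertion follows from $|F_k\triangle F_{k+1}|=n(\theta_k/\pi+\delta)$.

For the second assertion, the signs of $\bar x$ and $\bar s$ give

$$\|r^K-\bar r\|^2=\bar x^\top s^K+\bar s^\top x^K\le\|\bar x\|\,\|(s^K)_+\|+\|\bar s\|\,\|(x^K)_-\|.$$

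The two vectors of violations are supported on $F_K\triangle F_{K+1}$. By the wedge integral, their squared norms are at most $n(Cd_K^3+\delta)$. Hence $\|s^K-\bar s\|_n\le\exp(-c(3/2)^K)$.

Since $s^K=0$ on $F_K$, a bound of the same form holds for $e(F_K\setminus\bar F)$. By (2.2) it also holds for $|F_K\setminus\bar F|/n$. Both $F_K$ and $\bar F$ have $n/2+O(n^{0.6})$ elements, so it holds for $|F_K\triangle\bar F|/n$ as well. The second inequality in (2.2) completes the proof. □

## 5. The local superlinear convergence analysis

The next estimate is uniform over all working sets near $\bar F$. It therefore applies to the iterates despite their dependence on $A$.

**Lemma 5.1.** *There is a constant $e_0>0$ such that the following holds on the event of Lemma 2.2. If $e:=e(F\triangle\bar F)\le e_0$ and $F'=\{i:z_i(F)>0\}$, then*

$$e(F'\triangle\bar F)\le e\,\max\{e^{1/4},n^{-1/5}\}.$$

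*Proof.* Put $W=F\triangle\bar F$ and $W'=F'\triangle\bar F$. Define $p_i=s_i(F)/\gamma$ for $i\in\bar F$, and $p_i=x_i(F)$ otherwise. Then $p$ is supported on $W$.

Solve $s(F)-\bar s=-Q(x(F)-\bar x)$ for the remaining components. This shows that $-Mp$ equals $x(F)-\bar x$ on $\bar F$ and $(s(F)-\bar s)/\gamma$ outside $\bar F$. Hence

$$z(F)-\bar z=(I-M)p,\qquad M_{WW}\,p_W=\bar z_W .$$

For small $e_0$, (2.2) and Lemma 2.2(d) give $\|(M-I)_{WW}\|\le1/2$. Thus $\|p\|_n\le2e$.

On $W'$ the signs of $z(F)$ and $\bar z$ differ, so $|\bar z_i|\le|((I-M)p)_i|$ there. This first gives $e(W')\le Ce$. By (2.2), the set $S=W\cup W'$ then has at most $Cn(e^{2/3}+n^{-1/2})$ elements. Applying Lemma 2.2(d) to $S$, we get

$$e(W')\le2e\,\|(M-I)_{SS}\|\le Ce\,(e^{0.3}+n^{-0.225}).$$

The claim follows for small $e_0$ and large $n$. □

**Theorem 5.2.** *Under Assumption 1, w.h.p. Algorithm 3.1 terminates at the exact solution of (1.1), and*

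$$T=\log_{3/2}\ln n+O(\ln\ln\ln n).$$

*Proof.* By Theorem 4.4 the working set changes at every $k\le K$, so $T\ge K$. The same theorem gives

$$e(F_K\triangle\bar F)\le\exp\big(-c\ln n/(\ln\ln n)^3\big).$$

By Lemma 5.1, another $O(\ln\ln\ln n)$ iterations reduce this quantity below $n^{-4/5}$. Nine more reduce it below $n^{-5/2}$. By Lemma 2.2(b), every nonempty set $S$ has $e(S)\ge n^{-5/2}$. The working set is therefore $\bar F$. □

## 6. A lower bound for all methods based on Newton systems

**Assumption 2.** There is a fixed $\alpha_1<1$ with $n/m\le\alpha_1$.

Fix a method, and condition on its internal randomness. By rotation invariance, take $y$ along the first axis. Then $b\sim N(0,I_n)$ and $Q=bb^\top/m+H$. The matrix $H$ is independent of $b$ and has the Wishart density

$$\pi_0(H)\propto(\det H)^{(m-n-2)/2}e^{-m\operatorname{tr}H/2}.$$

W.h.p. $\|b\|^2\le2n$ and the spectrum of $H$ lies in $[2c_2,9]$, for a constant $c_2>0$.

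Let $\mathcal V_t$ be the span of the vectors $w$ returned by the first $t$ calls. These calls determine $Q$ on $\mathcal V_t$. Let $\mathcal A_t$ be the affine space of symmetric matrices with the same action on $\mathcal V_t$. A call with $v\in B\mathcal V_t$ has a known answer, and we call it redundant.

**Lemma 6.1.** *Given $b$ and the first $t$ calls, $Q$ has density*

$$\pi\propto\pi_0(H)\prod_j|\det B_j|$$

*on $\mathcal A_t$, where the product runs over the calls that are not redundant.*

*Proof.* We use induction on $t$. The answer to a new call is equivalent to $\zeta=w-Qw$, because $w=v+\Lambda\zeta$ and $Qw=v-(I-\Lambda)\zeta$. The vector $\zeta$ ranges over a known affine space, on which $(Bu)^\top\zeta=u^\top v-(Qu)^\top v$ for all $u\in\mathcal V_t$. The level sets of $\zeta$ are the spaces $\mathcal A_{t+1}$, intersected with the domain $H\succ0$.

In a direction $\Delta$ parallel to $\mathcal A_t$, the derivative of $\zeta$ is $-B^{-\top}\Delta w$. Since $w\notin\mathcal V_t$, the map $\Delta\mapsto\Delta w$ is onto $\mathcal V_t^\perp$. Its Jacobian is constant on each level set. The volume factor of $B^{-\top}$ on $\mathcal V_t^\perp$ equals $|\det B|^{-1}$ times the volume factor of $B$ on $\mathcal V_t$, and the latter is known. The coarea formula gives the new factor $|\det B|$. □

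Define $\sigma_0=1/\ln n$ and $\sigma_{t+1}=\sigma_t^{3/2}/\ln^8n$. Then $\sigma_K=n^{-o(1)}$. We shall show that $\bar x$ stays at distance at least $\sigma_t\sqrt n$ from $\mathcal V_t$.

Fix $t<K$, and let $(\Lambda,v)$ be the next call. Put

$$\sigma=\sigma_t,\qquad\eta=\sigma_{t+1},\qquad\rho=\sigma/\ln^4n .$$

Let $P$ project onto $\mathcal V_t^\perp$, and set $u=P\bar x$. We have $B\bar x=\Lambda b+\Upsilon(\bar z)$, where

$$\Upsilon_i(z)=(1-\lambda_i)(z_i)_++\gamma\lambda_i(z_i)_- .$$

The space $B\mathcal V_t+\operatorname{span}\{v,\Lambda b\}$ is known before the call and has dimension at most $t+2$. Let $R(z)$ be the component of $\Upsilon(z)$ orthogonal to it. For bounded $Q$,

$$\operatorname{dist}(\bar x,\mathcal V_{t+1})<\eta\sqrt n\quad\Longrightarrow\quad\|R(\bar z)\|_n\le C_2\eta. \tag{6.1}$$

Let $\varphi$ be the indicator of $\|b\|^2\le2n$, multiplied by three cutoff functions with values in $[0,1]$:

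- The first equals one if the spectrum of $H$ lies in $[2c_2,9]$, and zero unless it lies in $[c_2,10]$.
- The second equals one if $\|u\|_n\ge\sigma$, and zero if $\|u\|_n\le\sigma/2$.
- The third equals one if $\|R(\bar z)\|_n\le C_2\eta$, and zero if $\|R(\bar z)\|_n\ge2C_2\eta$.

The equation $b=Q\bar z_+-\gamma\bar z_-$ makes $\bar z$ a locally Lipschitz function of $Q$. Its derivative in direction $\Delta$ is $-J^{-1}\Delta\bar x$, where

$$J=QD+\gamma(I-D)$$

and $D$ projects onto $\bar F$. On the support of $\varphi$, we have $\|\bar x\|_n\le C$ and $\|J^{-1}\|\le C$. The diagonal entries of $J^{-1}$ are those of $Q_{\bar F\bar F}^{-1}$ and $1/\gamma$, so they lie in $[c,C]$. In particular, $\varphi$ can be chosen $C/\eta$-Lipschitz in the spectral norm of $Q$.

**Lemma 6.2.** *Let $f:\mathbb R^n\to[-1,1]^n$ depend on $b$ and the first $t$ calls. Suppose that $f$ is $C/\rho$-Lipschitz and is $C^1$ outside finitely many hyperplanes $z_i=\mathrm{const}$. Then*

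$$\big|\mathbb E[\varphi\operatorname{tr}(f'(\bar z)J^{-1})]\big|\le\frac{\ln^2n}{\sigma}\,\mathbb E[\varphi\|f(\bar z)\|_1]+n^{0.9}.$$

*Proof.* Let $\mathbf e_i$ be the coordinate vectors. Let $\partial_i$ denote differentiation on $\mathcal A_t$ along the vector field

$$Y_i=(P\mathbf e_iu^\top+u\,\mathbf e_i^\top P)/\|u\|^2 .$$

Put $S_i=\operatorname{div}Y_i+\partial_i\ln\pi$. For any Lipschitz function $f$ of $Q$ with values in $[-1,1]^n$, the divergence theorem gives

$$\mathbb E\Big[\varphi\sum_i\partial_if_i\Big]=-\mathbb E[\varphi f^\top S]+O\Big(\frac1{\eta\sigma}\Big). \tag{6.2}$$

The last term comes from differentiating $\varphi$ along $\sum_i f_iY_i$, a matrix of norm at most $C/\sigma$.

We first compute $S$. An orthonormal basis $\{E\}$ of the symmetric matrices with $E=PEP$ satisfies

$$\sum_E ENE=\tfrac12\big(\operatorname{tr}(NP)P+PN^\top P\big)$$

for every matrix $N$. The derivative of $u/\|u\|^2$ in direction $E$ is $-NEu/\|u\|^2$, where

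$$N=\big(I-2uu^\top/\|u\|^2\big)PDJ^{-1}.$$

It follows that

$$(\operatorname{div}Y_i)_i=-\big(\operatorname{tr}(NP)u+PN^\top u\big)/\|u\|^2 .$$

Here $\operatorname{tr}(NP)=\operatorname{tr}Q_{\bar F\bar F}^{-1}+O(t+1)$. By Lemma 2.2(b) and (d), this equals $n/(2\gamma)+O(n^{0.6})$ with probability $1-O(1/n)$. It is always $O(n)$ on the support of $\varphi$.

Each factor $|\det B_j|$ contributes a matrix of norm $O(1)$ to the gradient of $\ln\pi$. Therefore

$$\mathbb E[\varphi\|S-S^0\|]\le\frac{Cn^{0.1}}\sigma,\qquad S^0:=\frac{(m-n)PH^{-1}u-(m+n/(2\gamma))u}{\|u\|^2}. \tag{6.3}$$

On the support of $\varphi$, we have $\|Y_i\|\le2/\|u\|$ and $\|\partial_iu\|\le C$. Hence $\|S^0\|\le C\sqrt n/\sigma$ and $\|\partial_iS^0\|\le C/\sigma^2$.

Next we show that few components of $S^0$ are large. Put

$$N_j=\mathbb E\big[\varphi\,\#\{i:\sigma|S_i^0|\ge j\}\big].$$

Take an odd, nondecreasing $C^1$ function $\chi$ that is zero on $[0,j]$, equals one on $[j+1,\infty)$, and has slope at most two. Apply (6.2) and (6.3) with $f_i=\chi(\sigma S_i^0)$. This gives

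$$(j+1)N_{j+1}\le CN_j+Cn^{0.6}.$$

Thus $N_j\le Cn^{0.6}$ for $j=\lfloor\ln^2n\rfloor$. By the Cauchy–Schwarz inequality, the components with $\sigma|S_i^0|\ge\ln^2n$ contribute at most $Cn^{0.8}/\sigma$ to $\mathbb E[\varphi f^\top S^0]$, for any $f$ with values in $[-1,1]^n$.

Finally, let $f=f(\bar z)$ be as in the statement. Since $Y_i\bar x=P\mathbf e_i+u_iu/\|u\|^2$,

$$\sum_i\partial_if_i=-\operatorname{tr}\big(f'J^{-1}(P+uu^\top/\|u\|^2)\big)=-\operatorname{tr}(f'J^{-1})+O\big((t+1)/\rho\big).$$

Insert this in (6.2). The parameters $\sigma,\rho,\eta$ are all $n^{-o(1)}$, so the error terms total at most $n^{0.9}$. □

**Lemma 6.3.** *We have $\mathbb E\varphi\le C/\ln^2n$.*

*Proof.* Set $\epsilon_i=1$ if $\lambda_i\le1/2$, and $\epsilon_i=-1$ otherwise. On the half-line $\epsilon_iz_i>0$ we have $\epsilon_i\Upsilon_i'\ge1/4$. Define

$$\beta(a)=\big(1-|a-\rho|/\rho\big)_+,\qquad \Xi=\sum_i\beta(\epsilon_i\bar z_i).$$

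Thus $\Xi$ is a weighted count of the nearly degenerate indices on which $\Upsilon$ has a large slope. We bound it from both sides. We use Lemma 2.2(c) throughout; its exceptional event contributes only $n^{o(1)}$ to the expectations below.

For the lower bound, define a function $\kappa$ that equals $a+\rho$ on $[-\rho,0]$, equals $\rho-a^2/\rho$ on $[0,\rho]$, and vanishes elsewhere. Take $f_i=\epsilon_i\kappa(\epsilon_iz_i)$, and let

$$\Xi_-=\#\{i:-\rho<\epsilon_i\bar z_i<0\}.$$

Then

$$\operatorname{tr}(f'J^{-1})\ge c\,\Xi_--C\,\Xi,\qquad\|f\|_1\le C\rho^2n,\qquad \Xi_-+2\,\Xi\ge c\rho n .$$

Lemma 6.2 gives

$$c\rho n\,\mathbb E\varphi\le C\,\mathbb E[\varphi\,\Xi]+C\rho n/\ln^2n+Cn^{0.9}. \tag{6.4}$$

For the upper bound, let $\chi$ be a $C^1$ function with values in $[-1,1]$ and slope in $[0,1]$ that is the identity on $[-1/2,1/2]$. Take

$$f_i=\epsilon_i\,\beta(\epsilon_iz_i)\,\chi(R_i(z)).$$

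On the support of $\varphi$, at most $C\eta^2n$ indices have $|R_i|>1/2$, and

$$\|f\|_1\le\sum_{|\bar z_i|\le2\rho}|R_i|\le C\eta\sqrt\rho\,n .$$

The matrix $R'$ differs from the diagonal matrix $\Upsilon'$ by a bounded matrix of rank at most $t+2$. Consequently

$$\operatorname{tr}(f'J^{-1})\ge c\,\Xi-C\eta^2n-C\eta n/\sqrt\rho-C(t+2).$$

Since $\eta/\sqrt\rho=\rho/\ln^2n$, Lemma 6.2 yields

$$\mathbb E[\varphi\,\Xi]\le C\rho n/\ln^2n+Cn^{0.9}.$$

Substitute this in (6.4) and divide by $\rho n$. □

**Theorem 6.4.** *Under Assumptions 1 and 2, a method based on Newton systems that makes fewer than*

$$K=\log_{3/2}\ln n-O(\ln\ln\ln n)$$

*calls outputs $\bar F$ with probability tending to zero. The convergence is uniform over all such methods, including randomized ones.*

*Proof.* Let $\hat F$ be the output. Append a call that computes $x(\hat F)$, and add arbitrary calls to make $K$ in total. If $\hat F=\bar F$, then $\bar x\in\mathcal V_K$.

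W.h.p. the stated bounds on $b$ and $H$ hold, and $\operatorname{dist}(\bar x,\mathcal V_0)=\|\bar x\|\ge\sigma_0\sqrt n$ by Lemma 2.2(b). On this event, $\bar x\in\mathcal V_K$ implies that some $t<K$ satisfies

$$\operatorname{dist}(\bar x,\mathcal V_t)\ge\sigma_t\sqrt n,\qquad\operatorname{dist}(\bar x,\mathcal V_{t+1})<\sigma_{t+1}\sqrt n .$$

By (6.1), the function $\varphi$ belonging to this $t$ equals one. Lemma 6.3 bounds the probability of success by $CK/\ln^2n+o(1)$. □

## 7. Conclusions

On Gaussian nonnegative least squares problems, exchanging all violated constraints at once reduces the iteration count from about $n/2$ to $(1+o(1))\log_{3/2}\ln n$. The plain method needs no safeguard on these problems, with probability tending to one. When $m/n$ stays above a constant larger than one, it is asymptotically optimal among all methods based on Newton systems. Both bounds have the same source: an error of size $\theta$ leaves a fraction of order $\theta$ of the signs undecided, and these signs cause a new error of size $\theta^{3/2}$.

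The results are asymptotic and concern one ensemble with one-sided bounds. The upper bound uses the symmetry that comes from the independence of $y$ and $A$, so it does not cover right-hand sides with a planted signal. The lower bound does not cover methods that read the entries of $A$ or reuse a factorization free of charge. Two-sided bounds, and the additional equality constraint of support vector machines raised in [18], remain open.

## References

[1] I. Adler, N. Megiddo: A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. J. ACM 32 (1985), 871–895.

[2] M. Bayati, A. Montanari: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory 57 (2011), 764–785.

[3] E. Bolthausen: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys. 325 (2014), 333–366.

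[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth: The gradient complexity of linear regression. arXiv:1911.02212.

[5] H. Federer: Geometric Measure Theory. Springer, New York, 1969. (The coarea formula used in Lemma 6.1.)

[6] M. Celentano, C. Cheng, A. Pananjady, K. A. Verchand: State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. Preprint, 2025.

[7] K. A. Chandrasekher, A. Pananjady, C. Thrampoulidis: Sharp global convergence guarantees for iterative nonconvex optimization with random data. Ann. Stat. 51 (2023), 179–210.

[8] F. E. Curtis, Z. Han, D. P. Robinson: A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. Comput. Optim. Appl. 60 (2015), 311–341.

[9] K. R. Davidson, S. J. Szarek: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, Amsterdam, 2001, 317–366.

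[10] F. Facchinei, A. Fischer, C. Kanzow: On the accurate identification of active constraints. SIAM J. Optim. 9 (1998), 14–32.

[11] R. D. Gill, B. Y. Levit: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995), 59–79.

[12] M. Hintermüller, K. Ito, K. Kunisch: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. 13 (2002), 865–888.

[13] J. J. Júdice, F. M. Pires: A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems. Comput. Oper. Res. 21 (1994), 587–596.

[14] M. M. Kostreva: Block pivot methods for solving the complementarity problem. Linear Algebra Appl. 21 (1978), 207–215.

[15] K. Kunisch, F. Rendl: An infeasible active set method for quadratic problems with simple bounds. SIAM J. Optim. 14 (2003), 35–52.

[16] T. Schmelzer, M. Stoll: Goldfarb–Idnani revisited: Invariants, certificates, and the limits of guessing. arXiv:2608.30933.

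[17] S. Smale: On the average number of steps of the simplex method of linear programming. Math. Program. 27 (1983), 241–262.

[18] L. Sun, G. He, Y. Wang, C. Zhou: An accurate active set Newton algorithm for large scale bound constrained optimization. Appl. Math. 56 (2011), 297–314.

[19] R. Vershynin: High-Dimensional Probability. Cambridge University Press, Cambridge, 2018.

[20] J. G. Wendel: A problem in geometric probability. Math. Scand. 11 (1962), 109–111.
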